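\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\dt}{\,\mathrm{d}t}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}

\begin{document}
\title{A Short Proof of the Improved Johnson-Lindenstrauss Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
Rojo and Nguyen lowered the dimension $k$ at which a Gaussian random projection is guaranteed to preserve squared distances within a factor of $1\pm\epsilon$. Their proof turns the two tails of a chi-square distribution into Poisson series and estimates each series term by term. Here their theorem is proved, with the same constants, by applying Markov's inequality to a truncated first moment whose integrand is an exact derivative. This classical device handles both tails in one line, and it covers odd $k$ as well as even $k$. A short proof is also given of their second theorem, in which the projected distances are measured in the $L_1$ norm.
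\end{quote}

\section{Introduction}

When a data set has many more variables than observations, its analysis often starts by reducing the number of variables. Random Projection (RP) does this without looking at the data. Each point $\mathbf{x}\in\mathbf{R}^p$, written as a row, is replaced by
\begin{equation}\label{map}
f(\mathbf{x})=\frac{1}{\sqrt{k}}\,\mathbf{x}R ,
\end{equation}
where $R$ is a $p\times k$ random matrix. The user has to choose $k$, so explicit bounds with good constants matter.

\citet{JL} proved that $k=O(\ln n/\epsilon^2)$ dimensions suffice to preserve the distances among $n$ points within a factor of $1\pm\epsilon$. This is the Johnson-Lindenstrauss (JL) Lemma. \citet{IM} obtained it with Gaussian entries, and \citet{DG} used moment generating functions to show that $k\ge 24\ln n/(3\epsilon^2-2\epsilon^3)$ is enough. \citet{RN} worked with the chi-square distribution itself and reached smaller dimensions. For instance, with $\epsilon=0.1$ and failure probability $2/50^3$ for each pair, their bound requires $3976$ dimensions in place of $5030$. Later, \citet{BGK} showed that the least possible dimension for failure probability $\delta$ is asymptotic to $4\epsilon^{-2}\ln(1/\delta)$ as $\epsilon,\delta\to0$. \citet{Sk} described the embeddings with optimal confidence through an optimization problem for the beta distribution.

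The tool used below is older than all of this work. The textbook bound on the normal tail inserts the factor $t/x\ge1$ into an integral over $t\ge x$, which makes the integrand an exact derivative. The corresponding derivative identities for the gamma and other Pearson densities are treated by \citet{St}, and by \citet{DZ}, who trace the idea to de Moivre. The closest earlier statement we know is Lemma 7 of \citet{EV}, which gives the resulting bounds on each tail for a general class of densities. A related bound on the right gamma tail, proved by concavity, is in \citet[Proposition 2.7]{Pi}.

The following notation is used. The symbols $\norm{\cdot}$ and $\norm{\cdot}_1$ denote the $L_2$ and $L_1$ norms, $\phi$ and $\Phi$ are the density and distribution function of $N(0,1)$, and $\Gamma$ is the gamma function. Except in section 4.1, the entries of $R$ are independent $N(0,1)$ variables.

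In this paper, the main theorem of \citet{RN} is derived from the derivative identity for the gamma density. Neither the identity nor its use for bounding tails is new. The contribution is the observation that it replaces all of the series estimates in the original proof, which is the only earlier proof of the theorem known to us. None of the results cited above is used in the argument.

Section 2 recalls the theorem and its original proof, and section 3 contains the new proof in full. Section 4 treats $L_1$ distances between the projected points, with the proof in an appendix. Section 5 compares the arguments.

\section{Johnson-Lindenstrauss Lemma}

For a positive integer $k$ and $0<\epsilon<1$, put
\[
d=\frac k2,\qquad \lambda_1=d(1+\epsilon),\qquad \lambda_2=d(1-\epsilon),
\]
and
\[
\rho(t)=\frac{t^{d-1}e^{-t}}{\Gamma(d)}\quad(t>0),\qquad g(k,\epsilon)=\rho(\lambda_1).
\]
Thus $\rho$ is the density of $\chi_k^2/2$. For even $k$ we have $g(k,\epsilon)=e^{-\lambda_1}\lambda_1^{d-1}/(d-1)!$, which is the definition of \citet{RN}. Their Theorem 3.2 is the following.

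\medskip
\noindent\textbf{Rojo and Nguyen version of the JL Lemma:}
\textit{Given $0<\epsilon<1$ and a positive integer $n$, take the least positive even $k$ with}
\begin{equation}\label{cond}
\frac{1+\epsilon}{\epsilon}\,g(k,\epsilon)\le\frac1{n^2}.
\end{equation}
\textit{If $V\subset\mathbf{R}^p$ has $n$ points, then some random linear map $f\colon\mathbf{R}^p\to\mathbf{R}^k$ satisfies, for each pair $\mathbf{u},\mathbf{v}\in V$,}
\begin{equation}\label{goal}
P\left[(1-\epsilon)\norm{\mathbf{u}-\mathbf{v}}^2\le\norm{f(\mathbf{u})-f(\mathbf{v})}^2\le(1+\epsilon)\norm{\mathbf{u}-\mathbf{v}}^2\right]\ge1-\frac2{n^2}.
\end{equation}

\noindent\textbf{Sketch of the proof of Rojo and Nguyen:}
The problem is reduced to the tails of a variable $W$ with density $\rho$. Because $d$ is an integer, the Gamma-Poisson relationship gives
\[
P[W\ge\lambda_1]=e^{-\lambda_1}\sum_{j=0}^{d-1}\frac{\lambda_1^j}{j!},\qquad
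P[W\le\lambda_2]=e^{-\lambda_2}\sum_{j=d}^{\infty}\frac{\lambda_2^j}{j!}.
\]
An auxiliary theorem in two parts bounds these sums. In each part the largest term is factored out, and what remains is compared term by term with a geometric series. Finally, the bound for the left tail is compared with the bound for the right tail.

The next section keeps the initial reduction and the final comparison, and replaces everything between them by a single inequality.

\section{A short proof of the improved bound}

The whole estimate is contained in the following Lemma.

\begin{lemma}\label{tail}
If $W$ has density $\rho$, then
\[
P\big[|W-d|>\epsilon d\big]\le 2\,\frac{1+\epsilon}{\epsilon}\,g(k,\epsilon).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{tail}:}
The function $h(t)=t\rho(t)=t^de^{-t}/\Gamma(d)$ vanishes at $0$ and at $\infty$, and $h'(t)=(d-t)\rho(t)$. Since $|t-d|>\epsilon d$ exactly when $t$ lies outside $[\lambda_2,\lambda_1]$,
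\begin{equation}\label{key}
\epsilon d\,P\big[|W-d|>\epsilon d\big]\le\int_{|t-d|>\epsilon d}|t-d|\,\rho(t)\dt
=\int_0^{\lambda_2}h'-\int_{\lambda_1}^{\infty}h'=h(\lambda_2)+h(\lambda_1).
\end{equation}
Moreover $h(\lambda_2)\le h(\lambda_1)$, because
\[
\ln\frac{h(\lambda_1)}{h(\lambda_2)}=d\left(\ln\frac{1+\epsilon}{1-\epsilon}-2\epsilon\right)=d\int_0^\epsilon\frac{2t^2}{1-t^2}\dt\ge0 .
\]
So the right side of \eqref{key} is at most $2h(\lambda_1)=2d(1+\epsilon)g(k,\epsilon)$. Divide by $\epsilon d$. \hfill$\Box$

\medskip
The theorem of Rojo and Nguyen follows, with no need for $k$ to be even or minimal.

\begin{thm}\label{main}
Let $0<\epsilon<1$, let $n$ be a positive integer, and let $k$ be any positive integer satisfying \eqref{cond}. Then the map \eqref{map} satisfies \eqref{goal} for each pair $\mathbf{u},\mathbf{v}\in\mathbf{R}^p$.
\end{thm}

\noindent\textbf{Proof of Theorem \ref{main}:}
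We may assume that $\mathbf{x}=\mathbf{u}-\mathbf{v}\ne0$. The $k$ coordinates of $\mathbf{y}=\mathbf{x}R/\norm{\mathbf{x}}$ are independent $N(0,1)$ variables, so $W=\norm{\mathbf{y}}^2/2$ has density $\rho$. As $\norm{f(\mathbf{x})}^2/\norm{\mathbf{x}}^2=W/d$, the event in \eqref{goal} fails exactly when $|W-d|>\epsilon d$. By Lemma \ref{tail} and \eqref{cond}, this has probability at most $2/n^2$. \hfill$\Box$

\medskip
The least even solution of \eqref{cond} does exist. Indeed, for even $k$,
\begin{equation}\label{closed}
\frac{1+\epsilon}{\epsilon}\,g(k,\epsilon)=\frac1\epsilon\cdot\frac{d^de^{-d}}{d!}\,\big((1+\epsilon)e^{-\epsilon}\big)^d ,
\end{equation}
and this tends to $0$ as $k\to\infty$, since $d^d/d!\le e^d$ and $1+\epsilon<e^\epsilon$.

\section{$L_2$--$L_1$ projection with Gaussian entries}

Theorem 4.1 of \citet{RN} compares $L_2$ distances between the original points with $L_1$ distances between their images. It is independent of section 3, and it also has a short proof. Let $Z\sim N(0,1)$ and $\mu=E|Z|=\sqrt{2/\pi}$, and set
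\[
A(s)=E\,e^{s(|Z|-\mu(1+\epsilon))}=2e^{s^2/2-s\mu(1+\epsilon)}\Phi(s).
\]
This function is strictly convex, $A(0)=1$, $A'(0)=-\mu\epsilon<0$, and $A(s)\to\infty$ as $s\to\infty$. It therefore has a unique minimizer $s^*>0$, and $A(s^*)<1$.

\begin{thm}[Rojo and Nguyen]\label{l1}
Let $0<\epsilon<1$, and let $n$ and $k$ be positive integers with $k\ge 2\ln n/(-\ln A(s^*))$. Put $f_1(\mathbf{x})=\mathbf{x}R/k$. Then, for each pair $\mathbf{u},\mathbf{v}\in\mathbf{R}^p$,
\[
P\Big[(1-\epsilon)\mu\norm{\mathbf{u}-\mathbf{v}}\le\norm{f_1(\mathbf{u})-f_1(\mathbf{v})}_1\le(1+\epsilon)\mu\norm{\mathbf{u}-\mathbf{v}}\Big]\ge1-\frac2{n^2}.
\]
\end{thm}

The proof in the Appendix follows the original in using moment generating functions. The one delicate point is the inequality $\phi\ge2\mu\,\Phi(1-\Phi)$, which the original states without proof. It follows from the fact that a square contains its inscribed disc. Comparing the two regions is a classical way to bound the normal integral; see \citet{Po} and \citet{Chu}.

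\subsection{$L_2$--$L_1$ projection with entries of Achlioptas type}

Corollary 4.2 of \citet{RN} asserts the same conclusion for the discrete matrices of \citet{Ac}, including those with independent entries $\pm1$. That extension is false as stated. If the entries are $\pm1$ and $\mathbf{u}-\mathbf{v}=(1,0,\dots,0)$, then $\norm{f_1(\mathbf{u})-f_1(\mathbf{v})}_1=1$ for every $R$ and every $k$. But $(1+\epsilon)\mu<1$ when $\epsilon\le1/4$, so the event has probability $0$. The two Gaussian theorems are not affected.

\section{Concluding remarks}

Theorem \ref{main} concerns one pair at a time. To control all pairs, follow \citet{Ac} and replace $1/n^2$ in \eqref{cond} by $1/n^{2+\beta}$, where $\beta>0$. By Lemma \ref{tail} and the union bound, all $\binom n2$ squared distances are then preserved within a factor of $1\pm\epsilon$ with probability at least $1-n^{-\beta}$. This is the criterion that Rojo and Nguyen tabulate, so their numerical values are recovered unchanged.

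The usual proof by moment generating functions does not reach these values. After optimization, it bounds the right tail by $\big((1+\epsilon)e^{-\epsilon}\big)^d$. For even $k$, Stirling's inequality $d!\ge\sqrt{2\pi d}\,d^de^{-d}$ shows that this is at least $\epsilon\sqrt{\pi k}$ times the quantity in \eqref{closed}. In the example of section 1 the factor exceeds $11$. Inequality \eqref{key} gains this factor with no generating function to compute and no parameter to optimize.

Table \ref{steps} sets the original proof beside the present one. The Gamma-Poisson relationship was the only reason for taking $k$ even, and the restriction disappears with it.

\begin{table}[ht]
\caption{Steps in the two proofs of the improved JL Lemma.}\label{steps}
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & \textbf{Rojo and Nguyen} & \textbf{Section 3}\\
\hline
Reduction to $\chi^2_k$ & yes & yes\\
Identity used & Gamma-Poisson & product rule\\
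Tail estimates & two, term by term & one, by \eqref{key}\\
Series to be summed & two & none\\
Comparison of $\lambda_1$ and $\lambda_2$ terms & yes & yes\\
Dimensions covered & even $k$ & all $k$\\
\hline
\end{tabular}
\end{center}
\end{table}

\appendix
\section{Proofs}

\noindent\textbf{Proof of Theorem \ref{l1}:}
Assume $\mathbf{x}=\mathbf{u}-\mathbf{v}\neq0$ and let $\mathbf{y}=\mathbf{x}R/\norm{\mathbf{x}}$, as before. The event fails exactly when $\big|\norm{\mathbf{y}}_1-k\mu\big|>k\mu\epsilon$. For real $s$, completing the square gives
\[
M(s)=E\,e^{s(|Z|-\mu)}=2e^{s^2/2-\mu s}\Phi(s).
\]
By Markov's inequality and independence, for $s>0$ and either choice of sign,
\begin{equation}\label{chern}
P\big[\pm(\norm{\mathbf{y}}_1-k\mu)>k\mu\epsilon\big]\le\big(e^{-s\mu\epsilon}M(\pm s)\big)^k .
\end{equation}
If $Z_1,Z_2$ are independent $N(0,1)$ variables and $t\ge0$, then
\begin{align*}
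4\Phi(t)(1-\Phi(t))&=1-(2\Phi(t)-1)^2=P\big[\max(|Z_1|,|Z_2|)>t\big]\\
&\le P\big[Z_1^2+Z_2^2>t^2\big]=e^{-t^2/2}=\frac{2\phi(t)}{\mu}.
\end{align*}
Hence, for $s>0$,
\[
\ln\frac{M(s)}{M(-s)}=\ln\frac{\Phi(s)}{1-\Phi(s)}-2\mu s
=\int_0^s\left(\frac{\phi(t)}{\Phi(t)(1-\Phi(t))}-2\mu\right)\mathrm{d}t\ge0 .
\]
Both probabilities in \eqref{chern} are therefore at most $\big(e^{-s\mu\epsilon}M(s)\big)^k=A(s)^k$. At $s=s^*$ this is at most $1/n^2$, by the assumption on $k$. \hfill$\Box$

\end{document}
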